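# An Exact Sojourn-Time Criterion for Fixed-Gain Leader–Follower Nash Equilibrium Seeking over Undirected Semi-Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed Nash Equilibrium (NE) seeking in strongly monotone Lipschitz games over irreducible semi-Markov switching topologies. The players are second-order systems with disturbances of bounded derivative and Lipschitz uncertain dynamics. They run a leader–follower algorithm with sampled-data event-triggered communication, whose estimator gain and triggering threshold are fixed and sufficiently small. For undirected topologies with connected union, every such game admits a small constant seeking gain giving mean-square convergence if and only if $\liminf_{T\to\infty}TG(T)/M(T)=0$. Here $G$ is the largest sojourn-time tail of a disconnected mode, and $M(T)$ is the largest mean of a sojourn time truncated at $T$. The criterion extends to digraphs if the modes with links between distinct strongly connected components have exponentially bounded tails. When it holds, convergence is also almost sure, and the perturbations are cancelled after a finite random time. If $G$ is moreover subexponential, the mean-square error is $O(G(t))$, and no distributed algorithm has a better worst-case order. If the players observe the switching, a pause rule gives the same guarantees for all sojourn laws and all digraphs with strongly connected union.

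## I. Introduction

In distributed NE seeking, each player minimizes a cost that depends on actions it can learn only through its neighbors. A standard approach, due to Ye and Hu [2], combines gradient play with a leader–follower estimator of those actions. Multi-integrator players with disturbances are treated in [3], and uncertain nonlinear players in [4].

Link failures make the estimates stale. Deterministic results control this effect by requiring joint connectivity on windows of bounded length [4]–[6], or a lower bound on the fraction of time with communication [7]. Fang *et al.* [8] prove mean-square convergence of a discrete-time algorithm under Markov switching with connected union, where outages have geometric tails.

The closest work is that of Chen, Qin and Dang [1]. They combine semi-Markov switching, supertwisting-based Integral Sliding-Mode Control (ISMC) and a sampled-data event trigger. Their main result [1, Theorem 4.2] asserts mean-square stability when every topology is undirected and connected and certain matrix inequalities hold. Their Corollary 4.1 admits disconnected modes, and its proof uses a further inequality between the average decay and growth rates. Neither statement gives a rate or allows uncertain dynamics.

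A balance of growth and decay rates is poorly suited to heavy tails. If the error may grow like $e^{\gamma t}$ during an outage of length $\tau$, a mean-square estimate involves $\mathbb Ee^{2\gamma\tau}$. This is infinite for log-normal laws, Pareto laws and Weibull laws of shape below one. Related work gives spectral criteria for positive linear semi-Markov systems [9], and convergence of stochastic approximation with vanishing steps under heavy-tailed delays [10]. To our knowledge, the sojourn laws that a fixed-gain NE seeking algorithm tolerates have not been characterized.

We consider strongly monotone Lipschitz games, irreducible switching with strongly connected union, and the algorithm of [1] with the changes listed in Remark 3.1. The contributions are as follows.

- **An exact criterion.** Theorem 4.1 replaces the matrix inequalities by one scalar condition. It is necessary and sufficient for small constant gains to handle all games in the class. The theorem covers undirected topologies, and directed ones under Assumption 4.1. Every topology may be disconnected, and finite mean outage lengths suffice.
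- **Optimal heavy-tail rates.** When the criterion holds and the outage tail is subexponential, the mean-square error is at most a constant times that tail. Theorem 4.2 gives a matching worst-case lower bound for all distributed algorithms.
- **Uncertain dynamics under switching.** Unknown, possibly unbounded, globally Lipschitz couplings are cancelled exactly after a finite random time. No velocities are exchanged.
- **Arbitrary sojourn laws.** If the players observe the switching, Corollary 4.1 removes both the criterion and Assumption 4.1.

The bounds on the seeking gain and the triggering threshold are existence results and depend on the switching law. The necessity statement concerns the fixed-gain algorithm only.

Section II gives the preliminaries. Sections III and IV analyze the algorithm without and with switching. Section V contains examples, and Section VI concludes.

## II. Preliminaries

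### A. Notations

The Euclidean norm is $|\cdot|$, and $t_+=\max\{t,0\}$. The maps $\operatorname{sgn}(s)$ and $\operatorname{sig}^{1/2}(s)=|s|^{1/2}\operatorname{sgn}(s)$ act componentwise. Kronecker factors $\otimes I_n$ are suppressed.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the network, its switching law and the parameters $h,\lambda,\tilde g$ below. They do not depend on the game, the action dimension, the seeking gain or the initial state. Constants $K$ may also depend on the game moduli $\mu,\ell$, and constants $K'$ also on the seeking gain.

### B. Graph Theory

Let $\mathscr V=\{1,\dots,N\}$ with $N\ge2$. Each mode $m$ in a finite set $\mathbb S$ has a digraph with weights $a_{ij}(m)\ge0$, $a_{ii}(m)=0$, and Laplacian $\mathcal L(m)$. Player $i$ hears player $j$ when $a_{ij}(m)>0$.

Let $\mathbb S_c$ be the set of strongly connected modes, and let $\mathbb S_d=\mathbb S\setminus\mathbb S_c$. Let $\mathbb S_o\subseteq\mathbb S_d$ be the set of *one-way modes*, in which some link joins two distinct strongly connected components. Undirected graphs and weight-balanced digraphs are never one-way.

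### C. Semi-Markov Processes and Heavy Tails

The switching signal $r(t)\in\mathbb S$ is right-continuous, with jump instants $0=\theta_0<\theta_1<\cdots$. Given the history up to $\theta_l$, the law of $(r(\theta_{l+1}),\theta_{l+1}-\theta_l)$ depends only on $r(\theta_l)$. Let $\tau_m\in(0,\infty)$ have the law of a sojourn in mode $m$. Since $\mathbb S$ is finite, $\theta_l\to\infty$ almost surely.

A sojourn in $\mathbb S_d$ is called an *outage*. Define
$$
G(t)=\max_{m\in\mathbb S_d}\Pr(\tau_m>t),\qquad M(T)=\max_{m\in\mathbb S}\mathbb E\min\{\tau_m,T\},\qquad \chi=\liminf_{T\to\infty}\frac{TG(T)}{M(T)}, \tag{1}
$$
with $G=0$ if $\mathbb S_d$ is empty.

An everywhere positive tail $Q(t)=\Pr(Y>t)$ of a variable $Y\ge0$ is *subexponential* if $\Pr(Y_1+Y_2>t)\sim2Q(t)$. Here and below, $Y_1,Y_2,\dots$ are independent copies of $Y$.

**Lemma 2.1** ([11, Lemmas 1.3.5 and A3.15]). *Let $Q$ be subexponential.*

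1. *$e^{\gamma t}Q(t)\to\infty$ for every $\gamma>0$.*
2. *Every tail asymptotic to a positive multiple of $Q$ is subexponential.*
3. *(Kesten's bound.) For every $\kappa_1>1$, the ratio $\Pr(Y_1+\dots+Y_b>t)/(\kappa_1^bQ(t))$ is bounded over $b\ge1$ and $t\ge0$.*

We also use a weighted form of stochastic domination.

**Lemma 2.2.** *Let $A_l,\xi_l\ge0$ be adapted to a filtration $(\mathcal F_l)$. Suppose that, for some $\kappa>0$, some variable $Y\ge0$ and all $t\ge0$,*
$$
\mathbb E[A_l\mid\mathcal F_{l-1}]\le\kappa,\qquad \mathbb E[A_l\mathbf 1_{\{\xi_l>t\}}\mid\mathcal F_{l-1}]\le\kappa\Pr(Y>t).
$$
*Then every nondecreasing $\Phi\ge0$ satisfies*
$$
\mathbb E[A_1\cdots A_b\,\Phi(\xi_1+\dots+\xi_b)\mid\mathcal F_0]\le\kappa^b\,\mathbb E\Phi(Y_1+\dots+Y_b).
$$

*Proof.* The nonempty superlevel sets of $\Phi$ are half-lines, and the hypothesis extends to closed half-lines by taking limits. Integration over the levels gives $\mathbb E[A_l\Phi(\xi_l)\mid\mathcal F_{l-1}]\le\kappa\,\mathbb E\Phi(Y)$. Apply this to the last factor, with $\Phi$ shifted by $\xi_1+\dots+\xi_{b-1}$, and induct on $b$. ∎

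### D. Supertwisting-based ISMC Scheme

We use Moreno's generalized supertwisting algorithm [12]. For $\beta>0$, let
$$
\psi_1(s)=s+\beta\operatorname{sig}^{1/2}(s),\qquad \psi_2(s)=s+\tfrac{3\beta}{2}\operatorname{sig}^{1/2}(s)+\tfrac{\beta^2}{2}\operatorname{sgn}(s).
$$
For scalar $s\neq0$, one has $\psi_2=\psi_1'\psi_1$.

### E. Problem Description

Player $i$ minimizes $f_i(x_i,x_{-i})$ over $x_i\in\mathbb R^n$ and obeys
$$
\dot x_i=v_i,\qquad \dot v_i=u_i+\omega_i(t)+\varrho_i(x). \tag{2}
$$
Symbols without a player index denote stacked vectors. The pseudo-gradient is $F=\operatorname{col}(\nabla_1f_1,\dots,\nabla_Nf_N)$.

**Assumption 2.1.** The chain $r(\theta_l)$ is irreducible, and the union of the digraphs is strongly connected.

**Assumption 2.2.** Each $f_i$ is convex and continuously differentiable in $x_i$. The map $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz, with $0<\mu\le\ell$.

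**Assumption 2.3.** The map $\varrho$ is $\tilde g$-Lipschitz, and each scalar component of $\omega$ is $\bar\omega$-Lipschitz. The bounds $\tilde g,\bar\omega$ are known.

Under Assumption 2.2, the unique NE $x^*$ is the zero of $F$.

## III. Distributed NE Seeking without Semi-Markov Switching

Player $i$ keeps an estimate $y^i=\operatorname{col}(y^i_1,\dots,y^i_N)$ with $y^i_i=x_i$. Its last broadcast value is $\hat y^i$, with $\hat y^i(0)=y^i(0)$. We state the algorithm for a general signal $r$, and analyze it in this section on intervals without switching.

**Algorithm 1** has three parts.

- *Second-order NE seeking,* with seeking gain $k>0$:
$$
u_i=u_i^0+u_i^r,\qquad u_i^0=-k\nabla_if_i(y^i)-v_i. \tag{3}
$$
- *Compensation of disturbances and uncertain dynamics:*
$$
u_i^r=-2\lambda\psi_1(s_i)+\phi_i,\qquad \dot\phi_i=-2\lambda^2\psi_2(s_i),\qquad s_i=v_i-v_i(0)-\int_0^tu_i^0. \tag{4}
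$$
- *Action estimation:*
$$
\dot y^i_j=-z^i_j,\qquad z^i_j=\sum_{p\in\mathscr V}a_{ip}(r(t))(\hat y^i_j-\hat y^p_j),\qquad j\ne i. \tag{5}
$$

Let $z^i=\operatorname{col}(z^i_j)_{j\neq i}$. At each sampling instant $qh$, $q\ge1$, player $i$ sets $\hat y^i=y^i(qh)$ and broadcasts it if and only if
$$
|\hat y^i(qh^-)-y^i(qh)|>\zeta|z^i(qh^-)|. \tag{6}
$$
Triggering instants are at least $h$ apart. Throughout, the parameters satisfy
$$
h\max_{i,m}\sum_ja_{ij}(m)<1,\qquad \lambda>\sqrt{2\tilde g},\qquad \lambda^2\beta^2>2\bar\omega. \tag{7}
$$
The estimator gain is absorbed in the weights, so any $h>0$ is admissible after scaling them.

**Remark 3.1.** This is Algorithm 2 of [1] with three changes. The compensator has the additional terms of [12]. Actions travel only in the triggered packets, without separate periodic samples. The trigger uses the Euclidean norm and the values held just before sampling. As in [1], an active link gives the receiver the packet currently held by the sender. That packet must therefore be resent when a link comes up; compare [13].

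The right-hand sides have linear growth, so Filippov solutions exist for all time. All statements concern any such solution that is adapted to $r$ and has a deterministic initial state.

We next introduce error coordinates. Let $g=\operatorname{col}(\nabla_if_i(y^i))$ and $w=x+v-s$, a variant of the coordinate $x+v$ used in [1], [3]. Then
$$
\dot w=-kg,\qquad v=(w-x)+s. \tag{8}
$$
For $i\ne j$, put $\delta^i_j=y^i_j-x_j$ and $\hat\delta^i_j=\hat y^i_j-\hat y^j_j$. Let $H_j(m)$ be $\mathcal L(m)$ with row and column $j$ removed. Let $H(m)=\operatorname{diag}_jH_j(m)$ and $(Sv)^i_j=v_j$. Then
$$
\dot\delta=-H(r(t))\hat\delta-Sv,\qquad \hat\delta(t)=\delta(qh)+e_q\quad\text{for }t\in[qh,(q+1)h). \tag{9}
$$
After the updates at $qh$, each $|\hat y^i-y^i|$ is at most the right side of (6). Hence
$$
|e_q|\le C\zeta\,|H(r(qh^-))\hat\delta(qh^-)|. \tag{10}
$$

Define
$$
U=\big|\operatorname{col}\big(\lambda\psi_1(s),\ \phi+\omega+\varrho(x)-\lambda\psi_1(s)\big)\big|,
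$$
$$
X=|w-x^*|,\qquad P=|w-x|+U,\qquad D=|\delta|+|\hat\delta-\delta|,\qquad W=X+P+D.
$$
Thus $X$, $P$ and $D$ measure the seeking error, the physical transient and the estimation error. The quantity of interest is
$$
\mathcal E=|x-x^*|^2+|v|^2+|\delta|^2.
$$
Since $|s|\le U/\lambda$, we have $|v|\le CP$ and $\mathcal E\le CW^2$. Lipschitz continuity gives
$$
|g-F(w)|\le C\ell(P+D),\qquad |g|\le C\ell W. \tag{11}
$$
A subscript $0$ on these quantities denotes the value at the start $t_0$ of the interval considered.

The first lemma treats the compensator. Its Lyapunov coordinates follow [12], [14].

**Lemma 3.1.** *Under Assumption 2.3, for any switching signal and any bounded, possibly time-varying seeking gain,*
$$
P(t)\le Ce^{-c(t-t_0)}P_0+C\int_{t_0}^te^{-c(t-t')}|\dot w(t')|\,dt'. \tag{12}
$$
*If $v(t)\to0$, then $u^r+\omega+\varrho(x)=0$ after a finite time.*

*Proof.* Consider one scalar component. Put $\xi_1=\lambda\psi_1(s)$ and $\xi_2=\phi+\omega+\varrho-\xi_1$, so that $\dot s=\xi_2-\xi_1$. Almost everywhere on $\{s\ne0\}$,
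$$
\dot\xi_1=\lambda\psi_1'(s)(\xi_2-\xi_1),\qquad \dot\xi_2=-\lambda\psi_1'(s)(\xi_1+\xi_2)+\dot\omega+\dot\varrho,
$$
where $\dot\varrho$ is the derivative along the trajectory. We have $\psi_1'=1+\beta/(2|s|^{1/2})$ and $|\xi|\ge\lambda\beta|s|^{1/2}$. Therefore
$$
\tfrac{d}{dt}|\xi|\le-\lambda|\xi|-\big(\tfrac12\lambda^2\beta^2-\bar\omega\big)+|\dot\varrho|. \tag{13}
$$
If $s=0$ and $\xi\neq0$, then $\dot s\neq0$. Such zeros of $s$ are isolated, so (13) can be integrated over any interval on which $\xi\ne0$.

Integrate from $t_0$, or from the last zero of $\xi$ in $[t_0,t]$ if there is one. Stacking the components and using Minkowski's inequality gives
$$
U(t)\le e^{-\lambda(t-t_0)}U_0+\tilde g\int_{t_0}^te^{-\lambda(t-t')}\big(|w-x|+U/\lambda\big)dt'.
$$
By (8), $\frac d{dt}|w-x|\le-|w-x|+U/\lambda+|\dot w|$. Hence $(|w-x|,U)$ is dominated by the solution of the positive linear system with input $(|\dot w|,0)$ and matrix
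$$
\begin{bmatrix}-1&1/\lambda\\ \tilde g&-\lambda+\tilde g/\lambda\end{bmatrix}.
$$
This matrix has negative trace and determinant $\lambda-2\tilde g/\lambda>0$, which proves (12).

If $v\to0$, the right side of (13) is eventually below a negative constant. Each $\xi$ then reaches zero and stays there. From then on, $u^r+\omega+\varrho=\dot s=0$. ∎

For an interval $[t_0,t]$, write
$$
\|f\|_\gamma=\sup_{t_0\le t'\le t}e^{\gamma(t'-t_0)}|f(t')|,\qquad \|e\|_\gamma=\max_{t_0<qh\le t}e^{\gamma(qh-t_0)}|e_q|,
$$
where an empty maximum is zero.

**Lemma 3.2.** *Let $r=m$ on $[t_0,t)$. The projection $\Pi$ onto $\ker H(m)$ along the range of $H(m)$ exists. Put $B=|(I-\Pi)\delta|+|\hat\delta-\delta|$. For arbitrary inputs $v,e_q$ in (9) and $0\le\gamma\le c$,*
$$
\Pi\delta(t)=\Pi\delta(t_0)-\Pi S\int_{t_0}^tv,\qquad \|B\|_\gamma\le C(D_0+\|v\|_\gamma+\|e\|_\gamma). \tag{14}
$$
*Along Algorithm 1, if Assumption 2.3 holds and $\zeta\le c$, then*
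$$
\|B+P\|_\gamma\le C(W_0+\|\dot w\|_\gamma),\qquad D\le C(W_0+X+B+P). \tag{15}
$$

*Proof.* Write $H=H(m)$. By (7), $I-hH$ is nonnegative, with row sums at most one and positive diagonal. Its powers are bounded, so the eigenvalue $1$, if present, is semisimple. Its Gershgorin discs meet the unit circle only at $1$. Thus $\Pi$ exists, and $(I-hH)^q(I-\Pi)$ decays geometrically.

The identity in (14) follows from $\Pi H=0$. For $qh\le t'\le(q+1)h$ within the interval,
$$
\delta(t')-\delta(qh)=-(t'-qh)H\big((I-\Pi)\delta(qh)+e_q\big)-S\int_{qh}^{t'}v.
$$
At $t'=(q+1)h$, this is an exponentially stable recursion for $(I-\Pi)\delta(qh)$. Summing it gives the claimed bound at the sampling instants. The same formula then bounds $B$ between them. Up to the first sampling instant, (9) is integrated over a time of at most $h$. This proves (14).

By (10), $\|e\|_\gamma\le C\zeta\|B\|_\gamma$, which is absorbed for small $\zeta$. Adding (12) gives the first bound in (15). The second follows from $D\le B+|\Pi\delta|$ and $\int_{t_0}^tv=x(t)-x(t_0)$. ∎

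Suppose now that $m\notin\mathbb S_o$. Then $\mathcal L(m)$ is block diagonal, with one block for each strongly connected component $\mathcal C$. Let $\pi^{\mathcal C}$ be the left null probability vector of that block. For $i\in\mathcal C$,
$$
(\Pi\delta)^i_j=0\quad(j\in\mathcal C),\qquad (\Pi\delta)^i_j=\sum_{p\in\mathcal C}\pi^{\mathcal C}_p\delta^p_j\quad(j\notin\mathcal C).
$$
By (14), the averages $\bar y^{\mathcal C}_j=\sum_{p\in\mathcal C}\pi_p^{\mathcal C}y^p_j$, $j\notin\mathcal C$, are constant while the mode lasts.

Define $F^m$ blockwise by $F^m_{\mathcal C}(x)=F_{\mathcal C}(x_{\mathcal C},\bar y^{\mathcal C})$. In this game, each component plays against frozen outsiders. The map $F^m$ is $\mu$-strongly monotone and has a Lipschitz modulus $\ell_m\in[\mu,\ell]$. Let $x^m$ be its zero.

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 hold, with $\zeta\le c$ and $k\ell^2/\mu\le c$. Let $r=m$ on $[t_0,t)$.*

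1. *For every $m$, $W(t)\le Ke^{Kk(t-t_0)}W_0$.*
2. *If $m\notin\mathbb S_o$, then $W(t)\le KW_0$, and*
$$
|w(t)-x^m|\le C\frac\ell\mu e^{-k\mu(t-t_0)/2}W_0,\qquad P(t)+D(t)\le C(W_0+X(t)). \tag{16}
$$
*For this part, the gain condition can be weakened to $k\ell\ell_m/\mu\le c$.*
3. *If $m\in\mathbb S_c$, then $W(t)\le Ke^{-k\mu(t-t_0)/2}W_0$.*

*Proof.* 1) Use (11) and (15) with $\gamma=0$. Since $k\ell$ is small, they give $\|W\|_0\le C(W_0+\|X\|_0)$. Also $X(t)\le X_0+Ck\ell\int_{t_0}^tW$. Gronwall's inequality gives the claim.

2) The formula for $\Pi$ gives $|g-F^m(w)|\le C\ell(B+P)$. Moreover $|F^m(x^*)|\le C\ell W_0$, so $|x^m-x^*|\le C\ell W_0/\mu$. By strong monotonicity,
$$
\tfrac d{dt}|w-x^m|\le-k\mu|w-x^m|+Ck\ell(B+P).
$$
With $\gamma=k\mu/2$, it follows that
$$
\|w-x^m\|_\gamma\le C\frac\ell\mu\big(W_0+\|B+P\|_\gamma\big),\qquad \|\dot w\|_\gamma\le C\frac{k\ell\ell_m}\mu\big(W_0+\|B+P\|_\gamma\big).
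$$
Insert the second bound in (15) and absorb the last term. This gives $\|B+P\|_\gamma\le CW_0$. The first bound and (15) now give all the claims.

3) Here $\Pi=0$, $B=D$ and $x^m=x^*$, so the estimates of part 2 give the result. ∎

**Remark 3.2.** Outside $\mathbb S_o$, an outage amplifies the error by a factor that is bounded independently of its length. This is why heavy tails can be tolerated.

## IV. Distributed NE Seeking with Semi-Markov Switching

One-way modes can be exponentially unstable, as Section V-C shows. They therefore need a separate assumption.

**Assumption 4.1.** There is $c_0>0$ such that $\mathbb Ee^{2c_0\tau_m}<\infty$ for all $m\in\mathbb S_o$.

This assumption is vacuous for undirected or weight-balanced topologies. It also holds for Markov switching among arbitrary digraphs.

For a time interval, define
$$
\Theta=\sup|\dot w|+\int\mathbf 1_{\{r\in\mathbb S_d\}}|\dot w|\,dt,
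$$
with the supremum and the integral taken over that interval. The next lemma does not involve the game and needs no moment condition.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.3, there are $\nu\in\mathbb N$, $\Lambda\ge1$ and $\zeta^*>0$, depending only on the network, its switching law and $h,\lambda,\tilde g$, with the following properties. Let $\zeta\le\zeta^*$ and $Z=P+D/\Lambda$. On any interval covered by at most $\nu$ sojourns,*
$$
\sup Z\le C(Z_0+\Theta). \tag{17}
$$
*Call $\nu$ consecutive complete sojourns a block, and let $\mathcal F$ be the history at its start. At the end of the block,*
$$
Z_{\rm end}\le\Gamma Z_0+C\Theta,\qquad \mathbb E[\Gamma^2\mid\mathcal F]\le\tfrac1{16}, \tag{18}
$$
*where $\Gamma\ge0$ depends only on the switching signal. The seeking gain may vary in time.*

*Proof.* See Appendix A. ∎

We take $\zeta^*$ small enough for Section III as well. The main result follows.

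**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold. Fix parameters satisfying (7) and a threshold $\zeta\in[0,\zeta^*]$.*

1. *Suppose that $\chi=0$. For all $0<\mu\le\ell$, there are arbitrarily small gains $k>0$ for which Algorithm 1 has the following properties. They hold for all games and perturbations satisfying Assumptions 2.2 and 2.3, and for all initial states and modes.*

   *(a) $\mathbb E\mathcal E(t)\to0$, and $\mathcal E(t)\to0$ almost surely. The almost sure convergence is exponential if all sojourn times have finite means.*

   *(b) Almost surely, $u^r+\omega+\varrho(x)=0$ after a finite time.*

   *(c) If $G$ decays exponentially, so does $\mathbb E\mathcal E(t)$. If $G=O(Q)$ for a subexponential tail $Q$, then $\mathbb E\mathcal E(t)=O(Q(t))$.*

   *If $TG(T)/M(T)\to0$, every sufficiently small $k$ has these properties.*

2. *Suppose that $\chi>0$. There is a quadratic game satisfying Assumption 2.2, with $n\le|\mathbb S|$, for which the following holds when $\omega=\varrho=0$. For every $k\in(0,\mu/\ell^2)$, some initial state gives*
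$$
\limsup_{t\to\infty}\frac1t\ln\mathbb E\mathcal E(t)>0
$$
*for every initial mode.*

*Proof.* See Appendices B and C. ∎

**Remark 4.1.** If all outages have finite means, then $TG(T)\to0$, and part 1 applies to every small gain. This holds however large the fraction of time spent in outages is. The networks of [1, Theorem 4.2] are the case $G=0$. For the game constructed in part 2, $(0,\mu/\ell^2)$ is exactly the gain range allowed in [1].

**Remark 4.2.** The criterion compares two effects at the time scale $T$ of order $1/k$. A block contracts the squared error by an expected relative amount of order $M(T)/T$. With probability of order $G(T)$, it contains an outage long enough for the components to respond fully to frozen information.

We next bound the rate of an arbitrary *distributed algorithm*. This means that each player's control and messages depend causally on its own cost function, its own state and the messages it receives. They may also depend on the switching signal and on randomness that does not depend on the game.

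**Theorem 4.2.** *Let $\ell>\mu>0$ and $\omega=\varrho=0$, and fix the initial state. There is a finite family of quadratic games satisfying Assumption 2.2 such that every distributed algorithm obeys*
$$
\max_{\text{games}}\ \max_{r(0)\in\mathbb S}\ \mathbb E|x(t)-x^*|^2\ge\frac{\ell^2-\mu^2}{\ell^4}\,G(t)\qquad\text{for all }t\ge0.
$$

*Proof.* For each $m\in\mathbb S_d$, choose $i,j$ with no path from $j$ to $i$. Put $d=\sqrt{\ell^2-\mu^2}$ and consider the two scalar games
$$
f_i=\tfrac\mu2x_i^2+d\,x_ix_j,\qquad f_j=\tfrac\mu2x_j^2-d\,x_ix_j\pm x_j,\qquad f_p=\tfrac\mu2x_p^2\quad(p\ne i,j).
$$
Their equilibria have $x_i^*=\pm d/\ell^2$.

Start in mode $m$, and use the same switching signal and randomness in both games. The players that can reach $i$, including $i$ itself, have the same costs in both games and hear nobody else. Thus $x_i(t)$ is the same in both games on $\{\theta_1>t\}$. On that event, the average of the two squared errors is at least $d^2/\ell^4$. Take expectations and maximize over $m$. ∎

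Hence, when $G$ is subexponential, the order in Theorem 4.1(1c) is optimal in the worst case over games and initial modes.

Algorithm 1 uses only each player's active links. In [1], the players also identify the global mode. With such information, the restrictions on the sojourn laws can be removed by pausing, an idea familiar from bounded-staleness computation [15].

**Corollary 4.1.** *Let Assumptions 2.1–2.3 and (7) hold, with $\zeta\le\zeta^*$. Suppose that the players observe $r$ and its jump instants. For $t\in[\theta_l,\theta_{l+1})$, replace $k$ in (3) by*
$$
k(t)=\begin{cases}0,& r(t)\in\mathbb S_d\text{ and }t-\theta_l>1,\\ k,&\text{otherwise.}\end{cases}
$$
*Then (a)–(c) of Theorem 4.1 hold for every sufficiently small $k>0$, whatever the sojourn laws are.*

*Proof.* See Appendix D. ∎

## V. Examples

The examples are analytical. In each of them, Assumption 2.1 and (7) hold, and $\zeta\le\zeta^*$.

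### A. Weibull Outages

Take undirected topologies, at least one of them disconnected, with $\Pr(\tau_m>t)=e^{-\sqrt t}$. This is the sojourn law simulated in [1, Section V-C]. For every small gain, Theorem 4.1 gives almost sure exponential convergence and $\mathbb E\mathcal E(t)=O(e^{-\sqrt t})$. By Theorem 4.2, no distributed algorithm has a better worst-case mean-square order.

### B. Pareto Sojourn Times

Take undirected topologies with $\Pr(\tau_m>t)\sim c_mt^{-\alpha_m}$, where $c_m,\alpha_m>0$. Let $\alpha_d$ and $\alpha_c$ be the smallest indices in $\mathbb S_d$ and $\mathbb S_c$, with $\min\emptyset=\infty$. A truncated mean has order $1$, $\ln T$ or $T^{1-\alpha_m}$ according as $\alpha_m>1$, $\alpha_m=1$ or $\alpha_m<1$. Therefore
$$
\chi=0\iff \alpha_d\ge1\ \text{ or }\ \alpha_c<\alpha_d.
$$
In particular, finite mean outages are sufficient but not necessary.

### C. A One-Way Mode

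Let players $1,2,3$ each hear their successor modulo $3$ and player $4$, all with weight $a$. Player $4$ hears nobody. Take $\zeta=0$, no perturbations, $\phi(0)=0$, and
$$
F_i=\tfrac18x_i-x_{i+1}+x_{i+2}\quad(i\le3,\text{ indices modulo }3),\qquad F_4=\tfrac18x_4.
$$
Consider solutions with $y^4=0$, $y^i_4=0$, $x_i=\xi$, $y^i_{i+1}=\xi_1$ and $y^i_{i+2}=\xi_2$ for $i\le3$. They obey
$$
\ddot\xi+\dot\xi=-k(\tfrac18\xi-\xi_1+\xi_2),\qquad \dot\xi_1=a(\hat\xi-2\hat\xi_1),\qquad \dot\xi_2=a(\hat\xi_1-2\hat\xi_2).
$$
At $k=0$, the one-period map of $(\xi,\dot\xi,\xi_1,\xi_2)$ has the simple eigenvalue $1$. Its right and left eigenvectors are $(1,0,\frac12,\frac14)$ and $(1,1,0,0)$. For small $k$, this eigenvalue becomes $1+kh/8+O(k^2)>1$.

Starting in this mode on the corresponding eigenvector, $\mathbb E\mathcal E(t)$ is at least a positive multiple of $e^{\gamma t}\Pr(\tau_m>t)$ for some $\gamma>0$. This diverges for the Weibull law of Section V-A, although $\chi=0$. So Assumption 4.1 cannot be deleted from Theorem 4.1.

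## VI. Conclusion

For undirected semi-Markov networks, and for directed ones satisfying Assumption 4.1, the index $\chi$ decides whether the fixed-gain leader–follower algorithm can be tuned for every strongly monotone Lipschitz game. When it can, the perturbations are rejected in finite time almost surely, and the mean-square rate has the optimal order for subexponential outage tails. Observing the switching removes all restrictions on the sojourn laws. An exact fixed-gain criterion for heavy-tailed one-way modes is not obtained here.

## Appendix A: Proof of Lemma 4.1

*Step 1: Tours.* By irreducibility, there are $\nu_0\in\mathbb N$ and $\epsilon,p_0>0$ with the following property. From any jump instant, with conditional probability at least $p_0$, the next $\nu_0$ sojourns include every mode and all have lengths in $[\epsilon,1/\epsilon]$. Call such a sequence a *tour*. We shall take $\nu\ge\nu_0$.

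*Step 2: The unforced estimator.* Let $(\delta^0,\hat\delta^0)$ have the same data at $t_0$ as $(\delta,\hat\delta)$ and solve (9) with $v=0$ and all later $e_q=0$. From the first sampling instant after $t_0$,
$$
\delta^0((q+1)h)=\Psi_q\delta^0(qh),\qquad \Psi_q=I-\int_{qh}^{(q+1)h}H(r(t))\,dt.
$$
By (7), $\Psi_q$ is substochastic with diagonal entries at least $c$. The same holds for partial periods. Hence the corresponding error satisfies $D^0(t)\le CD_0$ for all $t\ge t_0$.

We now use the standard argument for products of such matrices [16]. Call $\nu_1$ consecutive tours a *run*. Choose $\nu_1$ so large that the interior of a run contains $N-1$ disjoint stretches of complete sampling periods, each containing a tour. A run contains a bounded number of periods. Therefore, in each stretch, every link $p\to i$ of the union graph has $\int a_{ip}\ge c$ over some period.

Fix $j$ and consider the $j$-th diagonal block of the product of the $\Psi_q$ within the run. Let $d_i\ge0$ be one minus its $i$-th row sum. One further period updates these deficits by
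$$
d_i^{+}=\int_{qh}^{(q+1)h}a_{ij}(r(t))\,dt+\sum_{p\ne j}(\Psi_q)_{ip}d_p.
$$
A deficit shrinks by at most a fixed factor per period. By induction, after $l$ stretches, every vertex $i\neq j$ within distance $l$ of $j$ in the union graph has deficit at least $c$. So the product over a run has maximal row sum at most $1-c$.

Divide a block into $\lfloor\nu/(\nu_0\nu_1)\rfloor$ disjoint groups of $\nu_0\nu_1$ sojourns. Each group is a run with conditional probability at least $p_0^{\nu_1}$. Let $n_r$ be the number of runs among them and $\Delta$ the duration of the block. Then
$$
D^0_{\rm end}\le\Gamma^0D_0,\qquad \Gamma^0=C(1-c)^{n_r},\qquad \Delta\ge\epsilon n_r.
$$
The conditional second moments of $\Gamma^0$ and $e^{-c\Delta}$ thus tend to zero as $\nu\to\infty$, uniformly in the initial mode and the sampling phase.

*Step 3: The forced system.* In this step, only the constants $C_\nu$ depend on $\nu$. By (12),
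$$
P(t)\le Ce^{-c(t-t_0)}P_0+C\Theta.
$$
Integrating (12) over each outage then gives
$$
\sup|v|+\int\mathbf 1_{\{r\in\mathbb S_d\}}|v|\le C_\nu(P_0+\Theta).
$$
The difference $(\delta-\delta^0,\hat\delta-\hat\delta^0)$ solves (9) with zero initial data. Apply (14) with $\gamma=0$ to it on each sojourn, recalling that $\Pi=0$ in $\mathbb S_c$. Together with (10), this gives
$$
D(t)\le D^0(t)+C_\nu(\zeta\sup D+P_0+\Theta).
$$
If $C_\nu\zeta\le1/2$, then $\sup D\le CD_0+C_\nu(P_0+\Theta)$, which proves (17). Substituting this back proves the first inequality of (18) with
$$
\Gamma=Ce^{-c\Delta}+\Gamma^0+C_\nu(\zeta^*+1/\Lambda).
$$
Choose first $\nu$ large, then $\Lambda$ large and $\zeta^*$ small. This gives $\mathbb E[\Gamma^2\mid\mathcal F]\le1/16$. ∎

## Appendix B: Proof of Theorem 4.1, Part 1

In Steps 1–3 we consider one block, and expectations are conditional on the history at its start. Let $\Delta$ be its duration. Let $O$ and $J$ be the times it spends in $\mathbb S_d$ and $\mathbb S_o$.

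Set $k=\eta/(2\nu T)$. The number $\eta>0$ will be small in terms of $\mu,\ell$ and the network, and $T\ge1$ will then be taken large. Call the block *short* if $O\le\nu T$.

*Step 1: Short blocks.* By (8), (11) and strong monotonicity, $\dot X\le-k\mu X+Ck\ell Z$. Hence
$$
X(t)\le(1-\sigma(t))X_0+\sigma(t)K\sup Z,\qquad \sigma(t)=1-e^{-k\mu(t-t_0)}. \tag{19}
$$
In a short block, $k(1+O)\le\eta$, so $\Theta\le\eta\sup|g|\le K\eta(X_0+\sup Z)$. For small $\eta$, (17) gives
$$
\sup Z\le K(Z_0+\eta X_0),\qquad \Theta\le K\eta(X_0+Z_0). \tag{20}
$$
Write $\sigma=1-e^{-k\mu\Delta}$. Square (19), using convexity and (20), and square (18). For small $\eta$, we obtain
$$
X_{\rm end}^2\le(1-\tfrac\sigma2)X_0^2+K\sigma Z_0^2,\qquad Z_{\rm end}^2\le2\Gamma^2Z_0^2+K\eta^2(X_0^2+Z_0^2). \tag{21}
$$
Let $\bar\sigma=\max_m\mathbb E(1-e^{-k\mu\tau_m})$. The block enters the maximizing mode with probability at least $p_0$, and its first sojourn there has the law of that mode. Together with the subadditivity of $1-e^{-t}$, this gives
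$$
p_0\bar\sigma\le\mathbb E\sigma\le\nu\bar\sigma. \tag{22}
$$

*Step 2: Arbitrary blocks.* For large $T$, Theorem 3.1 applies to each sojourn. For $0\le t\le\Delta$, it gives
$$
(X^2+Z^2)(t_0+t)\le Ke^{KkJ}e^{-k\mu(t-O)_+}(X_0^2+Z_0^2). \tag{23}
$$
Take $T$ so large that the exponent satisfies $Kk\le c_0$. Let $O_1,\dots,O_\nu$ be independent with tail $R(t)=\max\{G(t),e^{-c_0t}\}$.

Apply Lemma 2.2 to the sojourns of the block. For a sojourn of length $\tau$, take $A_l=e^{Kk\tau}$ in $\mathbb S_o$ and $A_l=1$ otherwise. Take $\xi_l=\tau$ in $\mathbb S_d$ and $\xi_l=0$ otherwise. The hypotheses hold with $\kappa=C$, because $\mathbb E[e^{c_0\tau_m}\mathbf 1_{\{\tau_m>t\}}]\le Ce^{-c_0t}$ for $m\in\mathbb S_o$. Thus every nondecreasing $\Phi\ge0$ satisfies
$$
\mathbb E[e^{KkJ}\Phi(O)]\le C\,\mathbb E\Phi(O_1+\dots+O_\nu). \tag{24}
$$
In particular, $p_1:=\mathbb E[e^{KkJ}\mathbf 1_{\{O>\nu T\}}]\le CR(T)$.

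For small $\eta$ we have $k\mu T\le1$, so $\bar\sigma\ge k\mu M(T)/2=\eta\mu M(T)/(4\nu T)$. Consequently,
$$
\frac{TR(T)}{M(T)}\le c\eta^3\mu\quad\Longrightarrow\quad p_1\le\eta^2\bar\sigma. \tag{25}
$$
If $\chi=0$, the left inequality holds for arbitrarily large $T$. If $TG(T)/M(T)\to0$, it holds for all large $T$. Fix such a $T$.

*Step 3: Contraction.* Use (21) on short blocks and (23) on the others. By (18), (22) and (25), there is $K_1$, independent of $\eta$ and $T$, such that
$$
\begin{aligned}
\mathbb EX_{\rm end}^2&\le\big(1-\tfrac12p_0\bar\sigma+K_1\eta^2\bar\sigma\big)X_0^2+K_1\bar\sigma Z_0^2,\\
\mathbb EZ_{\rm end}^2&\le\big(\tfrac18+K_1\eta^2\big)Z_0^2+K_1\eta^2X_0^2.
\end{aligned}
$$
Let $V=X^2+4K_1\bar\sigma Z^2$. Require $(K_1+4K_1^2)\eta^2\le p_0/4$. Then
$$
\mathbb EV_{\rm end}\le\kappa V_0,\qquad \kappa=1-\tfrac14p_0\bar\sigma\in[\tfrac34,1). \tag{26}
$$

*Step 4: Almost sure statements.* Partition time into consecutive blocks, with starting times $T_b=\theta_{b\nu}$. By (23), (24) and (26),
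$$
\mathbb E\sup_{[T_b,T_{b+1}]}V\le K'\kappa^bV(0).
$$
Hence $\sum_b\kappa^{-b/2}\sup_{[T_b,T_{b+1}]}V$ is almost surely finite. Since $\mathcal E\le K'V$, we get $\mathcal E(t)\to0$ almost surely. Lemma 3.1 then proves (b). If all means are finite, the strong law of large numbers gives $T_b=O(b)$, so the convergence is exponential.

*Step 5: Mean-square rates.* Let $Y^0$ be the sum of $O_1,\dots,O_\nu$ and an independent exponential variable of rate $k\mu$. Apply (24) with $\Phi(O)=e^{-k\mu(t-O)_+}$. By (23), each block satisfies
$$
\mathbb E\big[(V(t_0+t)+V_{\rm end})\mathbf 1_{\{\Delta>t\}}\mid\mathcal F\big]\le K'\Pr(Y^0>t)V_0, \tag{27}
$$
where we take $K'\ge1$.

Let $Y$ have tail $\min\{1,K'\Pr(Y^0>t)/\kappa\}$. By (26) and (27), Lemma 2.2 applies to $A_b=V(T_b)/V(T_{b-1})$ and $\xi_b=T_b-T_{b-1}$. If $V(T_{b-1})=0$, then $V$ stays zero by (23), and we set $A_b=0$. Splitting according to the block that contains $t$ gives
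$$
\begin{aligned}
\mathbb EV(t)&\le K'\sum_{b\ge0}\mathbb E\big[V(T_b)\,\Phi_t(T_b)\big]\\
&\le K'V(0)\sum_{b\ge0}\kappa^b\Pr(Y_1+\dots+Y_{b+1}>t),
\end{aligned} \tag{28}
$$
where $\Phi_t(t')=\Pr(Y>t-t')$ is nondecreasing. The right side tends to zero by dominated convergence. This completes (a).

If $G$ decays exponentially, then $\kappa\,\mathbb Ee^{\gamma Y}<1$ for some $\gamma>0$. Markov's inequality then bounds (28) by a multiple of $e^{-\gamma t}$.

Finally, let $G=O(Q)$ with $Q$ subexponential. By Lemma 2.1(1)–(2), each summand of $Y^0$ has its tail bounded by a subexponential tail of the form $\min\{1,\mathrm{const}\cdot Q\}$. By Lemma 2.1(3), $Y^0$ and hence $Y$ have tails bounded in the same way. Apply Lemma 2.1(3) once more, with $\kappa\kappa_1<1$. It shows that (28) is $O(Q(t))$, which proves (c). ∎

## Appendix C: Proof of Theorem 4.1, Part 2

Since $\chi>0$, we have
$$
G(L)\ge cM(L)/L\qquad\text{for all large }L. \tag{29}
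$$
By Assumption 4.1, the maximum defining $G(L)$ is attained in $\mathbb S_d\setminus\mathbb S_o$ for all large $L$.

*Step 1: The game.* For each $m\in\mathbb S_d\setminus\mathbb S_o$, choose players $i,j$ in different components of mode $m$. Define the scalar game
$$
f_i=\tfrac\mu2x_i^2+x_ix_j,\qquad f_j=\tfrac\mu2x_j^2-x_ix_j,\qquad f_p=\tfrac\mu2x_p^2\quad(p\neq i,j).
$$
Give each such mode its own action coordinate, and add the costs. The resulting game has $x^*=0$ and $\ell=\sqrt{1+\mu^2}$.

We shall choose a small $\eta>0$ and then a small $\mu\le1/4$, both independently of $k$. For $0<k<\mu/\ell^2$, put
$$
T=\eta/k,\qquad L=\mu^{-3/2}/k>T.
$$
As $\mu\to0$, both tend to infinity uniformly in $k$. So does $T/M(T)$, by dominated convergence. Let $m\in\mathbb S_d\setminus\mathbb S_o$ attain $G(L)$, and choose $L'<\infty$ with $\Pr(L<\tau_m\le L')\ge G(L)/2$.

Start with $v=\phi=0$ and exact estimates. Take $x(0)\ne0$, supported on the two players and the coordinate assigned to $m$. By (13), $s\equiv0$. The other coordinates and the other players' actions stay zero. The trajectory is therefore one of the scalar game, with $w=x+v$ supported on $\{i,j\}$.

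In mode $m$, this scalar game has $F^m(x)=\mu(x-x^m)$, so $\ell_m=\mu$. Hence (16) applies as soon as $k\ell\le c$, which holds for small $\mu$. Let $C_1$ be twice the constant in the second bound of (16).

Call a jump instant *favorable* if $X>0$ and $Z\le C_1X$ at that instant. Time zero is favorable. In Steps 2–4 we condition on the history at a favorable instant and measure time from it.

*Step 2: The estimates recover before the actions move.* Consider an interval of length $\Delta\le T$ covered by at most $\nu$ sojourns. By (11), and since $T\ge1$,
$$
\Theta+\int|\dot w|\le C\eta\sup(X+Z).
$$
For small $\eta$, (17) gives $\sup(X+Z)\le C(X+Z)_{\rm start}$. Therefore
$$
\Theta\le C\eta(X+Z)_{\rm start},\qquad |w_{\rm end}-w_{\rm start}|\le Ck\Delta(X+Z)_{\rm start}. \tag{30}
$$
These constants do not depend on $\mu$.

Let $T_b$ be the time after $b$ blocks, and set
$$
z_b=\frac{\mathbb E[Z(T_b)\mathbf 1_{\{T_b\le T\}}]}{X_0},\qquad d_b=\frac{\mathbb E[|w(T_b)-w(0)|\mathbf 1_{\{T_b\le T\}}]}{X_0}.
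$$
The duration of a block, truncated at $T$, has conditional mean at most $\nu M(T)$. So (18) and (30) give
$$
z_{b+1}\le\tfrac14z_b+C\eta(1+d_b+z_b),\qquad d_{b+1}\le d_b+CkM(T)(1+d_b+z_b).
$$
Let $b_1=\lfloor T/(8\nu M(T))\rfloor$, so that $b_1kM(T)\le\eta$. For small $\eta$, induction gives $z_b\le C_1+1$ and $d_b\le1$ for $b\le b_1$. Reinserting these bounds gives
$$
z_b\le4^{-b}C_1+C\eta,\qquad d_b\le C\eta.
$$
Also $\Pr(T_b>T)\le b\nu M(T)/T\le1/8$.

Choose $b_0$ with $4^{-b_0}C_1\le\eta$. By Markov's inequality, for a suitable $C$ and each $b_0\le b\le b_1$, the event
$$
T_b\le T,\qquad Z(T_b)+|w(T_b)-w(0)|\le C\eta X_0 \tag{31}
$$
has probability at least $1/2$.

*Step 3: A long outage follows.* Let $\mathcal A_b$ be the event that all of the following hold:

- (31) occurs;
- counting from $T_b$, the first sojourn in mode $m$ is among the next $\nu_0$ sojourns and starts within time $\nu_0/\epsilon$;
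- that sojourn has length in $(L,L']$.

The second condition is decided when the sojourn starts, and it holds whenever a tour begins at $T_b$. Hence $\Pr(\mathcal A_b)\ge p_0G(L)/4$.

The events $\mathcal A_b$ are disjoint, because $\mathcal A_b$ forces $T_{b+1}>L>T$. For small $\mu$, we have $b_1\ge2b_0+2$ and $\nu_0/\epsilon\le T$. By (29) and $M(L)\ge M(T)$,
$$
\Pr\Big(\bigcup_{b=b_0}^{b_1}\mathcal A_b\Big)\ge c\,\frac{T}{M(T)}\,\frac{M(L)}L\ge c\eta\mu^{3/2}=:p_2. \tag{32}
$$

*Step 4: The outage amplifies the error.* On $\mathcal A_b$, (17), (30) and (31) show that, at the start of the long outage,
$$
P+D+|w-w(0)|\le C\eta X_0.
$$
For small $\eta$, it follows that $W\le2X_0$ at that time.

Let $\bar y_j$ be the frozen estimate of $x_j$ in the component of $i$, and define $\bar y_i$ symmetrically. They differ from $w_j(0)$ and $w_i(0)$ by at most $C\eta X_0$. Since $x^m_i=-\bar y_j/\mu$ and $x^m_j=\bar y_i/\mu$, we get $|x^m|\ge3X_0/(4\mu)$ for small $\eta$.

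Once the outage has lasted for time $L/2$, (16) gives
$$
|w-x^m|\le C\mu^{-1}e^{-1/(4\sqrt\mu)}X_0\le\frac{X_0}{4\mu}
$$
for small $\mu$. Thus $X\ge X_0/(2\mu)\ge2X_0$ from then until the outage ends. By the second bound of (16), its end is again a favorable instant. It occurs no later than $L''=2T+L'$.

*Step 5: Iteration.* Apply Steps 2–4 $l$ times, using the Markov property at the ends of the long outages. With probability at least $p_2^l$, there is a subinterval of $[0,lL'']$ of length $L/2$ on which $X\ge(2\mu)^{-l}X(0)$. Since $\mathcal E\ge|x|^2+|v|^2\ge X^2/2$,
$$
\int_0^{lL''}\mathbb E\mathcal E(t)\,dt\ge\frac L4\Big(\frac{p_2}{4\mu^2}\Big)^lX(0)^2.
$$
By (32), $p_2/(4\mu^2)=c\eta/(4\sqrt\mu)$, which is at least $2$ for small $\mu$. Hence $\limsup_{t\to\infty}t^{-1}\ln\mathbb E\mathcal E(t)\ge(\ln2)/L''>0$. ∎

## Appendix D: Proof of Corollary 4.1

Take $k(1+\nu)\le\eta$ and $k\ell^2/\mu\le c$. Every interval covered by at most $\nu$ sojourns now satisfies $\Theta\le\eta\sup|g|$. The gain is common to all players, so (19) and (20) hold on every such interval, with $\sigma(t)=1-\exp(-\mu\int_{t_0}^tk(t')\,dt')$. Hence (21) holds for every block.

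In the definition of $\bar\sigma$, replace $\tau_m$ by $\min\{\tau_m,1\}$ for $m\in\mathbb S_d$. Then (22) still holds, and Step 3 of Appendix B gives (26) without using (25).

By (19) and (20), each outage amplifies $W$ by at most $K$. Theorem 3.1(3) applies in the connected modes. Thus (23) holds with $J$ replaced by $0$, and (24) then holds for any $c_0>0$ without Assumption 4.1. Steps 4 and 5 of Appendix B apply unchanged. ∎
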